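# How Much Attention Can an Anchor Collect? Sharp Limits on Collapse in Signature-Kernel Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The RUBATO forecaster scores two patches by the cosine of their projected signature features, with one projection shared by queries and keys. Its authors observe that standard attention collapses onto a few anchor keys while theirs does not. We ask how far such a head can collapse in the worst case. The *load* of a key is its column sum in the attention matrix, so the average load is one. For every head dimension $d$ and temperature parameter $\tau$, we determine exactly the supremum of the load over all sequence lengths. The unique extremal distribution of tokens is the exit law of a killed Brownian motion started halfway between the centre of the sphere and the anchor. The load never exceeds $e^{\tau/4}$ or $(4/3)^{d/2}$, whereas untied cosine attention approaches $e^{2\tau}$. For every finite length and every number of anchors, an elementary formula gives the worst case within a factor of six. The same argument shows that the best constant in the covering lemma of kernel regression is exactly $(4/3)^{d/2}$ for the Gaussian kernel.

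## 1 Introduction

Attention heads often send much of their weight to a few keys, called sinks or anchors [17, 8]. Yang et al. [18, §5.3] report this behaviour for standard attention on irregular time series. Their own model, RUBATO, shows a strong diagonal instead. Its attention matrix has the form

$$A_{ij}=\frac{e^{\tau\langle u_i,u_j\rangle}}{\sum_{l=1}^N e^{\tau\langle u_i,u_l\rangle}},\qquad u_1,\dots,u_N\in\mathbb S^{d-1},\tag{1}$$

where $u_i$ is the normalized projection of the signature feature of patch $i$.

The diagonal has a simple explanation: $A_{ii}$ is a largest entry of row $i$. The absence of anchors is a statement about columns, and a key surrounded by many mutually distant tokens could collect weight from all of them. This leads to our question: **how much attention can a set of keys receive under (1)?** There are two difficulties.

**Challenge 1: Using the geometry of the scores.** Symmetry and a maximal diagonal do not prevent collapse. Put the logit $\tau$ on the diagonal, the first row and the first column, and put $-\tau$ elsewhere. For large $\tau$, every other row gives about half of its weight to the first key. A useful bound must exploit the fact that the logits form a Gram matrix. We bound the load by the Hilbert norm of the square root of a kernel section. A martingale then shows that the bound is attained.

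**Challenge 2: Treating all parameters together.** Length, dimension and temperature each limit the load, but the smallest of the three separate limits can be exponentially too large. We combine them by a minimax argument and match the result with random tokens placed at a fixed angle from the anchor.

**Contributions.**

- We compute the exact length-independent limit on the load for all $d$ and $\tau$, and identify its unique extremizer (Theorem 2).
- We find the best constant in the Gaussian covering lemma in every dimension (Theorem 3).
- We determine the largest total load of $k$ keys within a factor of six, uniformly in $k$, $N$, $d$ and $\tau$ (Theorem 4).

## 2 Related Work

**Attention sinks.** Sinks were documented in language models by Xiao et al. [17] and Gu et al. [8]. Ran-Milo [12] proves that certain tasks force them. Súkeník et al. [14] compare the cost of representing sink and diagonal patterns. Bismuth [4] studies the same column statistic as we do, and bounds it through properties such as graph symmetry and locality. Our bounds assume nothing about the task or the input.

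**Regularity of attention.** Kim et al. [9] introduce tied distance-based attention, the Euclidean counterpart of (1), and bound its Lipschitz constant. Castin et al. [5] study Lipschitz constants of general dot-product attention at finite length and in the mean-field limit. We use the same passage from tokens to measures.

**Covering constants and packings.** The covering lemma of Devroye and Krzyżak [7] says that, for a regular kernel on $\mathbb R^d$, the load is bounded independently of the measure and the bandwidth. The constant comes from a covering by balls. For the indicator of a ball, the best constant is a kissing-type number [1]. We know of no earlier determination for the Gaussian kernel. Our value $(4/3)^{d/2}$ is the exponential rate of the Chabauty–Shannon–Wyner lower bound for kissing numbers [16]. In a related problem, Cohn and de Courcy-Ireland [6] show that random lattices asymptotically minimize energy for sufficiently wide Gaussian potentials.

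**Spread and diversity.** The closest technique comes from the theory of magnitude. Willerton [15] bounds the sum of the reciprocal row sums of a positive definite similarity matrix by its magnitude, using the maximum diversity theorem [10]. He also computes this sum for a star. Meckes [11] expresses magnitude as a Hilbert norm. Lemma 1 is a weighted version of these ideas, and we claim no novelty for that principle. Our contribution is to solve the extremal problems that it produces for attention.

The Brownian exit measure below is the panharmonic measure studied by Rasila and Sottinen [13]. Lemma 7 reproves a Bessel-ratio bound of Amos type [2].

## 3 Preliminaries

### 3.1 Problem Setup

Let $d\ge2$, $\tau>0$ and $1\le k\le N$. The largest total load of $k$ keys is

$$S_k(N,d,\tau)=\max_{u_1,\dots,u_N\in\mathbb S^{d-1}}\ \sum_{j=1}^k\sum_{i=1}^N A_{ij}.$$

Thus $S_k/N$ is the largest share of all attention that $k$ keys can receive.

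**Notation.** Write $K(x,y)=e^{-\tau|x-y|^2/2}$. On the sphere this equals $e^{\tau(\langle x,y\rangle-1)}$. For a finite signed measure $\mu$, put $K\mu(x)=\int K(x,y)\,d\mu(y)$. For a finite, nonzero, positive measure $\mu$, define the load at a point $v$ by

$$L(\mu,v)=\int\frac{K(x,v)}{K\mu(x)}\,d\mu(x).$$

Multiplying $\mu$ by a positive constant does not change $L$. For $\mu=\sum_i\delta_{u_i}$, the number $L(\mu,u_j)$ is the $j$th column sum of $A$.

### 3.2 The kernel Hilbert space

Let $X$ be $\mathbb S^{d-1}$ or $\mathbb R^d$, and let $\mathcal H_X$ be the reproducing kernel Hilbert space of $K$ on $X$. Its elements are continuous. For every finite signed measure $\mu$ on $X$,

$$K\mu\in\mathcal H_X,\qquad \langle g,K\mu\rangle=\int g\,d\mu,\qquad \|K\mu\|^2=\iint K\,d\mu\,d\mu\le|\mu|(X)^2.\tag{2}$$

The double integral equals the integral of $|\hat\mu|^2$ against a Gaussian density. Hence $\mu\mapsto K\mu$ is injective.

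### 3.3 Spherical harmonics

The spherical harmonics of degree $\ell$ form a space of dimension

$$n_\ell=\binom{d+\ell-1}{\ell}-\binom{d+\ell-3}{\ell-2},$$

where the second term is zero for $\ell<2$. Let $Y_\ell(x,y)$ be the reproducing kernel of this space under the uniform probability measure, so that $|Y_\ell(x,y)|\le Y_\ell(x,x)=n_\ell$. Put $\nu=d/2-1$, and let $I_\alpha$ denote the modified Bessel function. For $s>0$, the Funk–Hecke formula [3] gives the uniformly convergent expansion

$$e^{s\langle x,y\rangle}=\sum_{\ell\ge0}\beta_\ell(s)Y_\ell(x,y),\qquad \beta_\ell(s)=\Gamma(d/2)\,(2/s)^{\nu}I_{\ell+\nu}(s)>0.\tag{3}$$

## 4 Limits on Anchor Collapse

We state the exact results first and then turn to finite lengths. All proofs are in Appendix A.

### 4.1 The Exact Limit

**Lemma 1.** *For every finite, nonzero, positive measure $\mu$ on $X$ and every $g\in\mathcal H_X$,*

$$\int\frac{g^2}{K\mu}\,d\mu\le\|g\|^2.$$

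*Equality holds if and only if $g$ is a multiple of $K\mu$.*

Taking $g=\sqrt{K(\cdot,v)}$ bounds the load. The bound is attained precisely when this square root is a *positive* mixture of kernel sections. On the sphere, Brownian motion supplies the mixture.

Fix $v\in\mathbb S^{d-1}$. Let $B$ be standard Brownian motion in $\mathbb R^d$ started at $v/2$, and let $T$ be its exit time from the unit ball. Define a measure on the sphere by

$$\eta(E)=\mathbb E\big[e^{-\tau^2T/2}\,\mathbf 1\{B_T\in E\}\big].\tag{4}$$

This is the exit distribution when the motion is killed at rate $\tau^2/2$.

**Theorem 2.** *For every $d\ge2$ and $\tau>0$,*

$$\sup_N S_1(N,d,\tau)=\lim_{N\to\infty}S_1(N,d,\tau)=\max_\mu L(\mu,v)=\Lambda_d(\tau),$$

*where the maximum is over probability measures on $\mathbb S^{d-1}$, and*

$$\Lambda_d(\tau)=\mathbb E\exp\Big(\frac\tau2\langle B_T,v\rangle-\frac{\tau^2T}{2}\Big)=\Gamma\Big(\frac d2\Big)\Big(\frac8\tau\Big)^{\nu}\sum_{\ell\ge0}n_\ell\,\frac{I_{\ell+\nu}(\tau/2)^2}{I_{\ell+\nu}(\tau)}.\tag{5}$$

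*The unique maximizer is $\eta/\eta(\mathbb S^{d-1})$.*

In Euclidean space the answer does not depend on the bandwidth.

**Theorem 3.** *For every $d\ge1$, $\tau>0$, $v\in\mathbb R^d$ and probability measure $\mu$ on $\mathbb R^d$,*

$$\int\frac{e^{-\tau|x-v|^2/2}}{\int e^{-\tau|x-y|^2/2}\,d\mu(y)}\,d\mu(x)\le\Big(\frac43\Big)^{d/2}.$$

*Equality holds if and only if $\mu=\mathcal N(v,\tau^{-1}\mathrm{Id})$.*

In particular, $(4/3)^{d/2}$ bounds every column sum of every row-normalized Gaussian kernel matrix on $\mathbb R^d$. This includes the unmasked attention matrices of [9] with head dimension $d$.

### 4.2 Finite Length and Several Anchors

For $m,b\ge0$, define

$$J_m(b)=\min_{0\le c\le1/2}\Big\{(1-c)b-\frac m2\log(1-c^2)\Big\}.$$

For $1\le N\le\infty$, define

$$V_m(N,\tau)=\max_{0\le t\le1}\ e^{-\tau(1-t)}\min\Big\{N,\ e^{J_m(\tau(1-t^2))}\Big\}.\tag{6}$$

The formula describes tokens at cosine $t$ from the anchor. Each has affinity $e^{-\tau(1-t)}$ to it. Their contributions add up until there are about $e^{J_m}$ of them, after which they attend mainly to one another.

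**Theorem 4.** *For all $d\ge2$, $\tau>0$ and $1\le k\le N<\infty$,*

$$\frac16\min\{N,\ kV_d(N,\tau)\}\ \le\ S_k(N,d,\tau)\ \le\ \min\{N,\ kV_d(N,\tau)\}.$$

So the number of anchors needed to collect one sixth of all attention is $N/V_d(N,\tau)$, up to an absolute constant.

**Corollary 5.**

*(a) For all parameters, $S_1(N,d,\tau)\le V_d(N,\tau)\le\min\{e^{\tau/4},\,(4/3)^{d/2},\,\sqrt N\}$.*

*(b) We have $\frac34V_d(\infty,\tau)\le\Lambda_d(\tau)\le V_d(\infty,\tau)$, where*

$$V_d(\infty,\tau)=\min_{0\le c\le1/2}\ (1-c^2)^{-d/2}\exp\frac{\tau(1-2c)^2}{4(1-c)}.\tag{7}$$

*For fixed $\tau$, $\Lambda_d(\tau)\to e^{\tau/4}$ as $d\to\infty$.*

*(c) Along any sequence of parameters with $N\to\infty$, we have $S_1=\Theta(\sqrt N)$ if and only if $\min\{d,\tau\}=\Omega(\log^2N)$.*

*(d) For $1\le p<\infty$, the largest $\ell_p\to\ell_p$ norm of a matrix (1) lies between $\frac1{12}V_d(N,\tau)^{1/p}$ and $V_d(N,\tau)^{1/p}$.*

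Part (a) can be far from sharp. Take $\tau=2d\log(4/3)$ and $N\ge(4/3)^d$. All three bounds in (a) exceed $e^{0.143d}$, while the choice $c=1/4$ in (7) gives $S_1\le e^{0.081d}$.

## 5 Attention Analysis

**Application to RUBATO.** A head forms $u_i=W\psi_i/|W\psi_i|$ from the signature features $\psi_i$ of the active patches [18, Eqs. 8–11]. Our upper bounds therefore cover every encoder head, for every input, draw of the random features and learned $W$. If the $\psi_i$ are linearly independent, $W$ can send them to any prescribed unit vectors, so $S_k$ is attained as well.

The model adds a constant $\varepsilon$ to the denominator of the cosine. If $|W\psi_i|\ge r>0$ for all $i$, this moves each logit by at most $\tau\varepsilon/r^2$. Every load then changes by a factor of at most $e^{2\tau\varepsilon/r^2}$.

**Shared versus separate projections.** With separate unit queries and keys, the largest load is

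$$\frac{N}{1+(N-1)e^{-2\tau}}.$$

It is attained by placing all queries and one key at $v$, and the other keys at $-v$. Its limit in $N$ is $e^{2\tau}$, so sharing the projection divides the dimension-free exponent by exactly eight. At RUBATO's initial value $\tau=1$, no key receives more than $1.29$ times the average load. With separate projections the limit is about $7.39$.

**Interpreting the attention maps.** Our bounds use no property of signatures. A maximal diagonal, and small loads at moderate $\tau$, would appear with any features in place of $\psi_i$. These two patterns therefore cannot by themselves show that a head has captured path geometry. This does not affect the forecasting ablations of [18].

## 6 Conclusion

A cosine head with a shared projection has a worst-case load that is bounded independently of sequence length. We computed this limit exactly and identified the token distribution that attains it. We also determined the finite-length answer within a factor of six and found the sharp Gaussian covering constant.

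**Limitations.** The exact value of $S_k$ at finite $N$ remains open. When $N$ exceeds the width of the signature feature, our upper bounds still apply, but we do not claim that signature features realize the extremal configurations. The results concern attention weights in the encoder. They do not cover causal masks or the decoder's cross-attention, and a value gate can still single out one patch. We report no experiments.

## A Full Proofs

Section A.1 provides the test functions for the upper bounds and the configurations for the lower bounds. The remaining sections prove the results of Section 4 in order.

**Conventions.** We write $b(t)=\tau(1-t^2)$ and use the identity

$$\tau(1-t)=\tfrac12b(t)+\tfrac12\tau(1-t)^2.\tag{8}$$

We also use the minimax theorem: if a continuous function on a product of compact convex sets is convex in the first variable and concave in the second, then the minimum over the first and the maximum over the second commute.

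### A.1 Supporting Lemmas

**Lemma 6.** *Let $0<\lambda\le1$ and $z\in\mathbb R^d$. Put $g(x)=e^{-\lambda\tau|x-z|^2/2}$ and $\gamma=\mathcal N\big(z,\frac{1-\lambda}{\lambda\tau}\mathrm{Id}\big)$, with $\gamma=\delta_z$ when $\lambda=1$. Then*

$$g=\lambda^{-d/2}K\gamma,\qquad \|g\|^2_{\mathcal H_{\mathbb R^d}}=\big(\lambda(2-\lambda)\big)^{-d/2}.$$

*Proof.* For $G\sim\mathcal N(z,s\,\mathrm{Id})$ and $q>0$,

$$\mathbb E\,e^{-q|x-G|^2/2}=(1+qs)^{-d/2}\exp\Big(-\frac{q|x-z|^2}{2(1+qs)}\Big).$$

Take $s=(1-\lambda)/(\lambda\tau)$. The choice $q=\tau$ gives the first identity. The choice $q=\lambda\tau$, $x=z$ gives $\int g\,d\gamma=(2-\lambda)^{-d/2}$. By (2), $\|g\|^2=\lambda^{-d/2}\int g\,d\gamma$. ∎

**Lemma 7.** *Let $d\ge2$, $1\le N\le\infty$ and $v\in\mathbb S^{d-1}$. There are a probability measure $\sigma$ on the sphere and numbers $a,\kappa>0$ such that $K(x,v)=a$ and $K\sigma(x)=\kappa$ on the support of $\sigma$, and*

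$$a\min\{N,1/\kappa\}\ \ge\ V_{d-2}(N,\tau)\ \ge\ \tfrac34V_d(N,\tau).$$

*Proof.* Put $m=d-2$. Since $-\log(1-c^2)\le\log(4/3)$ for $c\le1/2$, we have $J_d\le J_m+\log(4/3)$. This gives the second inequality.

We next locate a maximizer in (6). When $b(t)\ge2m/3$, the minimum defining $J_m$ is attained at $c=1/2$. By (8), the objective in (6) then equals

$$\min\big\{Ne^{-\tau(1-t)},\ (4/3)^{m/2}e^{-\tau(1-t)^2/2}\big\},$$

which increases with $t$. So $V_m(N,\tau)$ is attained at some $t$ with $b(t)\le2m/3$. Fix this $t$.

Let $\sigma$ be the law of $tv+\sqrt{1-t^2}\,\omega$, where $\omega$ is uniform on the unit sphere of $v^\perp$. Let $\xi$ be one coordinate of $\omega$ in an orthonormal basis of $v^\perp$, and put $\phi(b)=\mathbb E\,e^{-b(1-\xi)}$. By rotational symmetry, the required identities hold with

$$a=e^{-\tau(1-t)},\qquad\kappa=\phi(b(t)).$$

It remains to show that $-\log\phi(b)\ge J_m(b)$ for $0\le b\le2m/3$. Both sides vanish at $b=0$, which settles the case $m=0$.

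Let $m\ge1$. Then $\xi$ has density proportional to $(1-\xi^2)^{m/2-1}$ on $(-1,1)$. Write $\mathbb E_b$ for expectation after tilting this density by $e^{b\xi}$, and put $R(b)=\mathbb E_b\,\xi$. Integrating the derivative of $(1-\xi^2)^{m/2}e^{b\xi}$ over $[-1,1]$ gives

$$mR(b)=b\,\mathbb E_b(1-\xi^2)\le b\,\big(1-R(b)^2\big).$$

For $b\le2m/3$, the minimizer $c(b)$ in $J_m(b)$ solves $mc=b(1-c^2)$. The map $c\mapsto c/(1-c^2)$ is increasing on $(-1,1)$, so $R(b)\le c(b)$. Therefore

$$(-\log\phi)'(b)=1-R(b)\ge1-c(b)=J_m'(b).$$

Integrating from $0$ completes the proof. ∎

### A.2 Proof of Lemma 1

The function $h=g/K\mu$ is continuous, because $K\mu$ is continuous and positive. For $R\ge1$, put $h_R=h\,\mathbf 1\{|x|\le R\}$, which is bounded. Define

$$Q_R=\int h_R\,g\,d\mu=\int h_R^2\,K\mu\,d\mu,$$

$$D_R=\frac12\iint K(x,y)\big(h_R(x)-h_R(y)\big)^2\,d\mu(x)\,d\mu(y).$$

By (2), $\langle g,K(h_R\mu)\rangle=Q_R$. Expanding the square in $D_R$ gives $\|K(h_R\mu)\|^2=Q_R-D_R$. Hence

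$$\|g\|^2-Q_R=\|g-K(h_R\mu)\|^2+D_R\ \ge0.\tag{9}$$

As $R\to\infty$, $Q_R$ increases to $\int g^2/K\mu\,d\mu$. This proves the inequality.

If equality holds, both terms on the right of (9) tend to zero. By Fatou's lemma and $K>0$, the function $h$ equals a constant $h_0$ almost everywhere with respect to $\mu$. Then $K(h_R\mu)\to h_0K\mu$ in norm by (2), so $g=h_0K\mu$. Conversely, if $g=h_0K\mu$, both sides of the inequality equal $h_0^2\iint K\,d\mu\,d\mu$. ∎

### A.3 Proof of Theorem 2

**The extremal measure.** For a unit vector $x$, the process $\exp(\tau\langle x,B_s\rangle-\tau^2s/2)$ is a martingale. It is bounded by $e^\tau$ up to the almost surely finite time $T$. Optional stopping gives

$$\int e^{\tau\langle x,y\rangle}\,d\eta(y)=e^{\tau\langle x,v\rangle/2}\qquad\text{for all }x\in\mathbb S^{d-1}.\tag{10}$$

Put $f(x)=\sqrt{K(x,v)}=e^{\tau(\langle x,v\rangle-1)/2}$. Identity (10) says that $f=e^{\tau/2}K\eta$ on the sphere. By (2), $f\in\mathcal H_{\mathbb S^{d-1}}$ and

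$$\|f\|^2=e^{\tau/2}\int f\,d\eta=\int e^{\tau\langle y,v\rangle/2}\,d\eta(y).\tag{11}$$

This is the expectation in (5). Lemma 1 gives $L(\mu,v)\le\|f\|^2$, with equality exactly when $K\mu$ is proportional to $K\eta$. By injectivity, this happens exactly when $\mu$ is proportional to $\eta$.

**The series.** Expand both sides of (10) by (3) and compare the components of degree $\ell$ in $x$:

$$\beta_\ell(\tau)\int Y_\ell(x,y)\,d\eta(y)=\beta_\ell(\tau/2)\,Y_\ell(x,v).$$

Set $x=v$, and expand the integrand of (11) by (3). This gives

$$\|f\|^2=\sum_{\ell\ge0}n_\ell\,\frac{\beta_\ell(\tau/2)^2}{\beta_\ell(\tau)}.$$

Substituting the formula for $\beta_\ell$ yields the series in (5).

**Finite sequences.** Every column sum is a value of $L$, so $S_1(N,d,\tau)\le\Lambda_d(\tau)$ for all $N$.

For the converse, let $\bar\eta$ be the normalization of $\eta$. Take $u_1=v$ and sample $u_2,u_3,\dots$ independently from $\bar\eta$. Almost surely the empirical measures $\mu_N$ converge weakly to $\bar\eta$. The functions $K\mu_N$ are equicontinuous, so they converge uniformly to $K\bar\eta$. They are also bounded below by $e^{-2\tau}$. Hence $L(\mu_N,v)\to L(\bar\eta,v)=\Lambda_d(\tau)$. ∎

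### A.4 Proof of Theorem 3

Apply Lemma 6 with $\lambda=1/2$ and $z=v$. Then $g^2=K(\cdot,v)$ and $\|g\|^2=(4/3)^{d/2}$. Moreover, $g$ is a multiple of $K\gamma$ for $\gamma=\mathcal N(v,\tau^{-1}\mathrm{Id})$. Lemma 1 gives the inequality. Its equality case and the injectivity of $\mu\mapsto K\mu$ identify the extremizer. None of these steps requires $d\ge2$. ∎

### A.5 Proof of Theorem 4

Write $V=V_d(N,\tau)$.

**Upper bound.** The column sums add up to $N$, so it suffices to bound each of them by $V$. Fix a key $v=u_j$, and put

$$a_i=K(u_i,v)\le1,\qquad Z_i=\sum_lK(u_i,u_l)\ge1.$$

The load of this key is $\sum_ia_i/Z_i$.

We first derive a family of inequalities. Let $0\le c\le1/2$, $\lambda=1-c$ and $0\le t\le1$. For unit $x$,

$$|x-tv|^2=(1-t)^2+2t\,(1-\langle x,v\rangle).$$

So the function $g$ of Lemma 6 with centre $z=tv$ satisfies $g(u_i)^2=e^{-\lambda\tau(1-t)^2}a_i^{2\lambda t}$. Apply Lemma 1 on $\mathbb R^d$ with $\mu=\sum_i\delta_{u_i}$. Since $\lambda(2-\lambda)=1-c^2$, we obtain

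$$\sum_i\frac{a_i^{2\lambda t}}{Z_i}\le(1-c^2)^{-d/2}\,e^{\lambda\tau(1-t)^2}.\tag{12}$$

To choose the parameters, define for $0\le\theta\le1$

$$F(\theta,c,t)=-\tau(1-t)+(1-\theta)\log N+\theta\Big[(1-c)\,b(t)-\frac d2\log(1-c^2)\Big].$$

Then $\log V=\max_t\min_{\theta,c}F$, and $F$ is concave in $t$.

Change variables to $(\theta,w)=(\theta,\theta c)$, which range over the triangle $0\le2w\le\theta\le1$. The only term of $F$ that is not affine in $(\theta,w)$ is $-\frac d2\theta\log(1-w^2/\theta^2)$. This is the perspective of a convex function, so it is convex, and it extends continuously by zero at the origin. The minimax theorem therefore gives $\theta$ and $c$ such that

$$F(\theta,c,t)\le\log V\qquad\text{for every }t\in[0,1].\tag{13}$$

If $\theta=0$, then (13) at $t=1$ gives $N\le V$, and we are done. Otherwise take

$$\lambda=1-c,\qquad t=\min\{1,\ 1/(2\theta\lambda)\}.$$

Since $2\lambda t\theta\le1$, $a_i\le1$ and $Z_i\ge1$, we have $a_i/Z_i\le(a_i^{2\lambda t}/Z_i)^\theta$. Hölder's inequality and (12) give

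$$\log\sum_i\frac{a_i}{Z_i}\le(1-\theta)\log N-\frac{\theta d}2\log(1-c^2)+\theta\lambda\tau(1-t)^2.\tag{14}$$

Either $t=1$ or $2\theta\lambda t=1$. In both cases

$$\theta\lambda\tau(1-t)^2=-\tau(1-t)+\theta\lambda\,b(t).$$

So the right side of (14) equals $F(\theta,c,t)$, which is at most $\log V$ by (13).

**Lower bound.** If $k>N/2$, taking all tokens equal gives total load $k>N/2$, which suffices.

Suppose instead that $n=N-k\ge N/2$. Take $\sigma,a,\kappa$ from Lemma 7. Place the first $k$ tokens at $v$, and sample the other $n$ independently from $\sigma$. Each sampled token $u_i$ gives weight $ka/Z_i$ to the first $k$ keys, and

$$\mathbb E\,Z_i=1+ka+(n-1)\kappa.$$

By Jensen's inequality,

$$S_k\ge\frac{nka}{1+ka+n\kappa}=\Big(\frac1{nka}+\frac1n+\frac\kappa{ka}\Big)^{-1}.$$

Lemma 7 gives $Na\ge\frac34V$ and $a/\kappa\ge\frac34V$. The sum in parentheses is therefore at most

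$$\frac{8}{3kV}+\frac2N+\frac4{3kV}=\frac4{kV}+\frac2N\le\frac6{\min\{N,kV\}}.\qquad∎$$

### A.6 Proof of Corollary 5

We prove (b) first, since (a) uses formula (7).

**Part (b).** The upper bound follows from Theorems 2 and 4, because $V_d(N,\tau)\le V_d(\infty,\tau)$. For the lower bound, Theorem 2 and Lemma 7 with $N=\infty$ give

$$\Lambda_d(\tau)\ge L(\sigma,v)=a/\kappa\ge V_{d-2}(\infty,\tau)\ge\tfrac34V_d(\infty,\tau).$$

To obtain (7), exchange the maximum over $t$ and the minimum over $c$ by the minimax theorem. For fixed $c$, the function $-\tau(1-t)+(1-c)b(t)$ is maximized at $t=1/(2(1-c))\in[0,1]$. Its value there is $\tau(1-2c)^2/(4(1-c))$.

For the limit, the inequality $-\log(1-c^2)\ge c^2$ and the choice $c=0$ give, for $m>0$,

$$b-\frac{b^2}{2m}\le J_m(b)\le b.\tag{15}$$

Taking $t=1/2$ in $V_{d-2}(\infty,\tau)$ and $c=0$ in (7), we get for $d\ge3$

$$\exp\Big(\frac\tau4-\frac{9\tau^2}{32(d-2)}\Big)\le\Lambda_d(\tau)\le e^{\tau/4}.$$

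**Part (a).** The choices $c=0$ and $c=1/2$ in (7) give the first two bounds. For the third, combine (8) with $\min\{x,y\}=\frac12(x+y-|x-y|)$. Writing $b=b(t)$, we find

$$2\log\frac{\sqrt N}{V_d(N,\tau)}=\min_{0\le t\le1}\Big\{\tau(1-t)^2+\big(b-J_d(b)\big)+\big|\log N-J_d(b)\big|\Big\}.\tag{16}$$

All three terms are nonnegative, so $V_d(N,\tau)\le\sqrt N$.

**Part (c).** By Theorem 4, $S_1=\Theta(\sqrt N)$ exactly when (16) stays bounded. We have

$$\frac{b^2}{4\tau}\le\tau(1-t)^2\le\frac{b^2}\tau,\qquad \frac13\min\Big\{b,\frac{b^2}d\Big\}\le b-J_d(b)\le\frac{b^2}{2d}.\tag{17}$$

The first pair follows from $b=\tau(1-t)(1+t)$, and the last inequality is (15). For the remaining one, take $c=\frac12\min\{1,b/d\}$ and use $-\log(1-c^2)\le\frac43c^2$. This gives $b-J_d(b)\ge bc-\frac23dc^2\ge\frac23bc$.

Suppose (16) is bounded. At its minimizer, the last two terms force $b=\log N+O(1)$. The lower bounds in (17) then give $\min\{d,\tau\}=\Omega(\log^2N)$.

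Conversely, suppose $\min\{d,\tau\}=\Omega(\log^2N)$. For large $N$ we can choose $t$ with $b(t)=\log N$. The upper bounds in (17) then show that all three terms in (16) are bounded.

**Part (d).** Write $V=V_d(N,\tau)$. The rows of $A$ are probability vectors, so Jensen's inequality and Theorem 4 give

$$\|Ax\|_p^p\le\sum_{i,j}A_{ij}|x_j|^p\le V\|x\|_p^p.$$

For the lower bound, $t=1$ in (6) and part (a) show that $1\le V\le\sqrt N$. Hence $k=\lceil N/V\rceil$ satisfies $1\le k\le\min\{N,2N/V\}$. Let $x$ be the indicator of the first $k$ coordinates. Theorem 4 provides a configuration with $\|Ax\|_1\ge N/6$, and therefore $\|Ax\|_p\ge N^{1/p}/6$. Since $\|x\|_p\le(2N/V)^{1/p}$, the operator norm is at least $V^{1/p}/12$. ∎
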